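# Realizable Top-$k$ Classification in Subexponential Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the computational complexity of top-$k$ classification when some linear predictor in $\mathbb R^d$ always ranks the correct label among its first $k$. Common surrogate losses are known to fail in this setting. We give an algorithm that returns exactly $k$ labels and needs no margin and no assumption on the distribution. For polynomially many classes and inverse-polynomial error, it runs in time $2^{\widetilde O(k^3d^{5/6})}$, and in time $2^{d^{3/4+o(1)}}$ when $k=d^{o(1)}$. The main tool is a procedure that finds a large region on which $k$ unknown linear functions all have nearly constant sign. The same procedure learns an arbitrary Boolean function of $k$ halfspaces within these bounds. For that problem, it extends the range of subexponential learnability over $\mathbb R^d$ from $O(\log d/\log\log d)$ halfspaces to $d^{\Omega(1)}$ halfspaces. Finally, under a standard lattice assumption, we show that no top-$k$ algorithm runs in time $2^{d^{1-\Omega(1)}}$ once $k$ is linear in $d$.

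## 1. Introduction

A top-$k$ classifier returns $k$ labels and is correct if the observed label is one of them. This criterion suits tasks in which an input has several reasonable labels and the data records only one. The corresponding noiseless assumption is *top-$k$ realizability*: some hypothesis always places the observed label among its first $k$, while the choice among those $k$ labels is arbitrary.

For $k=1$ and linear predictors, realizable problems are solved by linear programming or by minimizing a convex surrogate. This approach breaks down at $k=2$. Yang and Koyejo (2020) gave top-2 separable data on which the logistic loss selects a wrong linear predictor. Mao, Mohri and Zhong (2024) traced the failure to a non-vanishing minimizability gap and observed that it extends to other comp-sum losses. Their analysis leaves a basic question open. Can any algorithm exploit top-$k$ realizability in less than exponential time? If so, how does the cost depend on the cardinality $k$?

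The statistical side of list prediction is well understood (Charikar and Pabbaraju, 2023; Pabbaraju, 2026), but little is known about computation. The list Perceptron of Moran et al. (2023) assumes that the correct label is ranked first. Without that assumption, the problem contains the learning of intersections of $k$ halfspaces. To see this, give class $0$ the score zero and classes $1,\dots,k$ the defining linear functions. Then label negative examples by $0$ and positive examples by a random class in $[k]$.

Intersections of halfspaces admit fast algorithms under a margin condition (Klivans and Servedio, 2008; Patel and Vempala, 2026). Without a margin, the first subexponential algorithm is due to Alman, Patel and Servedio (2026), whose work is the closest to ours. They learn any function of $k$ halfspaces in time $2^{\sqrt d(\log d)^{O(k)}}$. This bound is subexponential only for $k=O(\log d/\log\log d)$. Lu (2026) obtained $2^{O(\sqrt d)}$ for the intersection of two halfspaces. On the Boolean cube, a recent preprint (arXiv:2612.42369) gives agnostic learners with time $2^{O(d/\log\log d)}$ for two halfspaces and $2^{o(d)}$ for certain polynomial-size intersections. Can the exponent be polynomial in $k$ while saving a power of $d$?

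We show that it can. To discard a label safely, it suffices to find a region in which $k$ other labels outscore it, which requires controlling $k$ signs at once. In Section 3, we find such regions at a cost whose logarithm is polynomial in $k$. In Section 4.1, we obtain, for every fixed integer $r\ge1$, a top-$k$ algorithm with $n$ classes, error $\epsilon$ and running time

$$
(nd/\epsilon)^{O(k^{2r+1}d^{\theta_r})},\qquad \theta_r=\frac12+\frac1{4-2^{1-r}}. \tag{1}
$$

Here $\theta_1=5/6$, and $\theta_r$ decreases to $3/4$. To our knowledge, this is the first subexponential algorithm for distribution-free realizable top-$k$ classification. Section 4.2 gives the corresponding result for functions of halfspaces. Section 5 shows, under a lattice assumption, that a fixed power saving in $d$ cannot persist up to $k=\Theta(d)$.

## 2. Preliminaries

The input space is $\mathbb R^d$ with $d\ge2$, the label space is $[n]$, and $1\le k<n$. A linear predictor has scores $h(x,j)=\langle w_j,x\rangle$. Affine predictors are covered by appending a constant coordinate. We write $\mathsf h_i(x)$ for the label with the $i$th largest score. We use the notion of realizability of Mao et al. (2024).

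**Definition 1.** A distribution $\mathscr D$ on $\mathbb R^d\times[n]$ is *top-$k$ realizable* if some linear predictor satisfies $h(x,y)>h(x,\mathsf h_{k+1}(x))$ almost surely.

A learner receives independent examples from $\mathscr D$ and outputs a map $S$ from inputs to sets of exactly $k$ labels. Its error is $\mathbb P(y\notin S(x))$. The map need not be induced by a linear predictor. We count real arithmetic operations, comparisons, integer parts, square roots, exponentials and Gaussian draws at unit cost. Throughout, $r$ is fixed, and constants in $O(\cdot)$ may depend on it.

The next definition describes collections of linear inequalities that can be assembled one comparison at a time, in any order.

**Definition 2.** A *certificate system of order $k$* for points $x_1,\dots,x_N$ is a nonempty family $\mathscr I$ of sets of at most $k$ vectors, with the following properties.

1. No vector occurring in $\mathscr I$ is orthogonal to any $x_i$.
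2. Every subset of a member of $\mathscr I$ is in $\mathscr I$.
3. If $I\in\mathscr I$ and $|I|<k$, there is a vector $a$, with $a,-a\notin I$, such that both $I\cup\{a\}$ and $I\cup\{-a\}$ are in $\mathscr I$.

A member $I$ of size $k$ is a *complete certificate*. It *holds* at $x$ if $\langle a,x\rangle>0$ for all $a\in I$.

**Lemma 3.** *Let $(x_i,y_i)_{i\le N}$ be a top-$k$ realizable sample, and let $J$ be a set of $k+1$ labels. There is a certificate system of order $k$ in which every complete certificate $I$ has an associated label $j\in J$ such that $y_i\ne j$ whenever $I$ holds at $x_i$.*

The proof is in Appendix A. Since there is no margin, we also need to rescale the data. We use the algorithmic form of the transform of Forster (2002).

**Forster decomposition** (Diakonikolas, Tzamos and Kane, 2023, Proposition 7.1). *Given a multiset of nonzero points in $\mathbb R^d$, a strongly polynomial randomized algorithm finds the following with probability at least an absolute constant $p_0>0$: a subspace $U$ of dimension $q\ge1$ containing at least a $q/d$ fraction of the points, and an isomorphism $F:U\to\mathbb R^q$. The unit vectors $Fx/\|Fx\|$, over the points in $U$, have second-moment matrix at least $I_q/(2q)$.*

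For $v\neq0$, let $\beta(v)$ be the smallest number $2^j\|v\|_\infty$, with $j\ge0$ an integer, that is at least $\|v\|$. Then $\|v\|\le\beta(v)<2\|v\|$. A *normalization* is a map specified by two $d\times d$ matrices $\Pi$ and $F$:

$$
\phi(x)=\begin{cases}Fx/\beta(Fx)&\text{if }\Pi x=0\text{ and }Fx\ne0,\\0&\text{otherwise.}\end{cases}
$$

It is computed with $O(d^2)$ arithmetic operations and comparisons, without square roots. A *feature* is a function $X=\langle u,\phi\rangle$ with $\|u\|=1$, so $|X|\le1$. Below, $\nu$ denotes a distribution on the sample indices, and we identify a function of $x$ with its values on the sample.

**Lemma 4.** *Given nonzero points $x_1,\dots,x_N$ and a distribution $\nu$, one can compute a normalization $\phi$ in time $\mathrm{poly}(N,d)$ such that the following holds with probability at least $p_0$. For every vector $a$ orthogonal to none of the points, there are a sign $s$ and a feature $X=\langle u,\phi\rangle$ with*

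$$
X(x_i)>0\ \Longrightarrow\ \langle sa,x_i\rangle>0,
\qquad
\nu\Big(X\ge\frac1{6\sqrt d}\Big)\ge\frac1{64d}.
$$

The proof is in Appendix B.

## 3. Finding Certified Regions

Our procedure alternates normalizations with random reweightings. It sees neither the labels nor the certificate system. The strategy of combining Forster transforms with lucky Gaussian directions comes from Alman et al. (2026). Gaussian directions were used earlier by Rothvoss (2014) to find large rectangles in low-rank matrices. Our reweighting has the form of a step of stochastic localization (Eldan, 2013).

### 3.1 Random reweighting

For a function $H$, let $\nu[H]$ be the distribution proportional to $\nu e^H$. We call it the *tilt* of $\nu$ by $H$. We would like to tilt by functions that depend on the unknown predictor. The next lemma shows that a random tilt imitates any such choice with a probability that does not depend on the dimension.

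**Lemma 5.** *Let $\psi$ be a vector-valued function with $\|\psi\|\le1$, and let $\Lambda\ge1$. For a standard Gaussian vector $g$, put*

$$
G=\sqrt\Lambda\,\langle g,\psi\rangle-\tfrac\Lambda2\|\psi\|^2. \tag{2}
$$

*Fix $H=\langle u,\psi\rangle$ with $\|u\|\le\Lambda$, and positive functions $f_0,\dots,f_r$. With probability at least $e^{-11\Lambda}$,*

$$
\mathbb E_{\nu[G]}f_j\le 2(r+1)\,\mathbb E_{\nu[H]}f_j\quad(0\le j\le r),
\qquad
\|\nu[G]\|_2^2\le e^{24\Lambda}\|\nu\|_2^2 .
$$

The proof is in Appendix C. The last inequality prevents the distribution from collapsing onto a few points.

The procedure has parameters $T$, $\lambda$ and $A$, set in Appendix D. It starts from the uniform distribution $\nu_0$ and does the following for $t=1,\dots,T$.

1. Compute a normalization $\phi_t$ for $\nu_{t-1}$ by Lemma 4.
2. Choose $t_0,\dots,t_k\in[t]$ and $\Lambda\in\{2\lambda,5A\}$ independently and uniformly, and set
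$$
\psi=\tfrac1{\sqrt3}\big(\phi_{t_0},\ \phi_{t_0}\otimes\phi_{t_0},\ k^{-1/2}\phi_{t_1},\dots,k^{-1/2}\phi_{t_k}\big).
$$
3. Draw $G_t$ as in (2) and set $\nu_t=\nu_{t-1}[G_t]$.

It returns the function $\sigma=G_1+\dots+G_t$ for a uniformly random $t\in[T]$. This function is defined on all of $\mathbb R^d$. We call the sets $\{x:\sigma(x)\ge\tau\}$ its *regions*.

### 3.2 Guarantee

**Theorem 6.** *Let $0<\delta\le1/4$. There is an $M=\Theta\big(k^{2r+1}d^{\theta_r}\log(kd/\delta)\big)$ with the following property. For any nonzero points $x_1,\dots,x_N$ and any certificate system of order $k$ for them, with probability at least $e^{-M}$ some region of $\sigma$ satisfies:*

1. *it contains at least $e^{-M}N$ of the points;*
2. *one complete certificate holds at all but a $2\delta$ fraction of the points that it contains.*

*The procedure takes time $\mathrm{poly}(N,M)$. Its regions belong to a class that is independent of the sample and has VC dimension $\mathrm{poly}(M)$.*

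The proof is in Appendix D. The difficulty is that a tilt which enforces a new inequality can amplify the rare points that violate an old one. If each inequality is protected against all later tilts, the required strengths grow exponentially in $k$. We avoid this growth with two ideas.

First, we allow inequalities to fail. If one fails on a noticeable fraction of the points, undoing its tilt costs little in an exponential potential, and replacing it gains more than that cost. A long sequence of replacements therefore forces some feature to take values far above $1/\sqrt d$.

Second, a feature with such large values can be held near a value $c>0$ by the concave tilt $-A(X-c)^2$. This tilt is bounded above, so several of them can be imposed with little interference. It would cost order $d$ at the scale $1/\sqrt d$, but it is affordable at the larger scale that the replacements produce.

## 4. Learning Algorithms

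### 4.1 Top-$k$ classification

The algorithm starts with the full list $[n]$ at every input and deletes labels until the cardinality is $k$. Let $M$ be given by Theorem 6 with $\delta=\epsilon/(8n)$. Draw $N=e^{O(M)}$ examples. Call an input *active* if its list has more than $k$ labels. Its *head* is then the set of the $k+1$ labels of smallest index in the list.

While more than $\epsilon N/4$ examples are active, perform the following round.

1. Let $J$ be the most frequent head among the active examples, and let $Q$ be the active examples with head $J$.
2. Run the procedure of Section 3 repeatedly on the inputs in $Q$. Look for a region containing at least $e^{-M}|Q|$ of them, and a label $j\in J$ that is the observed label of at most a $2\delta$ fraction of those it contains.
3. Append the rule: *if $x$ is active, has head $J$ and lies in this region, delete $j$ from its list.*

To predict, apply the rules in order and return the $k$ remaining labels of smallest index.

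**Theorem 7.** *Fix $r\ge1$. For every top-$k$ realizable distribution and every $\epsilon\in(0,1)$, the algorithm returns a predictor of cardinality exactly $k$ and error at most $\epsilon$, with probability at least $2/3$. Its sample size, training time and prediction time are bounded by (1).*

The proof is in Appendix E. Suppose that $n$ and $1/\epsilon$ are polynomial in $d$. With $r=1$, the time is $2^{\widetilde O(k^3d^{5/6})}$. This is $2^{d^{1-\Omega(1)}}$ for $k\le d^{c}$, for any fixed $c<1/18$. For $k=d^{o(1)}$, a large enough $r$ gives time $2^{d^{3/4+\eta}}$ for any fixed $\eta>0$.

### 4.2 Functions of halfspaces

Theorem 6 applies equally to certificates that fix the signs of $k$ given linear functions.

**Corollary 8.** *Fix $r\ge1$. Arbitrary Boolean functions of $k$ halfspaces in $\mathbb R^d$ are PAC learnable to error $\epsilon$, under any distribution, in time $(kd/\epsilon)^{O(k^{2r+1}d^{\theta_r})}$.*

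The proof is in Appendix E. The class includes layered threshold networks of any depth with $k$ units in the first layer. For constant $k$, the bound of Alman et al. (2026) is better than ours. Their bound exceeds $2^d$ before $k$ reaches $\log d$, whereas Corollary 8 remains subexponential up to a power of $d$.

## 5. Hardness for Large Cardinality

We use the continuous learning with errors (CLWE) problem of Bruna et al. (2021). For a secret uniformly random unit vector $v\in\mathbb R^d$, a sample is a pair $(x,z)$ with

$$
x\sim\mathcal N\big(0,\tfrac1{2\pi}I_d\big),\qquad
z=2\sqrt d\,\langle v,x\rangle+e \bmod 1,\qquad
e\sim\mathcal N\big(0,\tfrac1{2\pi d^2}\big).
$$

In the null case, $z$ is uniform and independent of $x$. We assume, as in Tiegel (2024, Assumption 3.4), that for no $\alpha<1$ can the two cases be distinguished with constant advantage in time $2^{d^\alpha}$. The assumption is supported by the quantum reduction of Bruna et al. from worst-case lattice problems.

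**Theorem 9.** *Under this assumption, let $k=16d+3$ and $n=k+1$. For no $\alpha<1$ is there a learner with training and prediction time $2^{d^\alpha}$ that attains error $1/(4n)$, with probability $2/3$, on all top-$k$ realizable distributions over $\mathbb R^{d+1}\times[n]$.*

The proof is in Appendix F. It adapts the use of CLWE for intersections of halfspaces by Tiegel (2024). Top-$k$ predictors need no polynomial feature map, so the dimension is preserved. In particular, the exponent in (1) cannot be replaced by $k^{o(1)}d^{1-\Omega(1)}$.

## 6. Conclusion

Top-$k$ realizability can be exploited without a margin and without extra labels. The problem is solvable in time $2^{d^{1-\Omega(1)}}$ when $k$ is a small power of $d$, and it is not when $k$ is linear in $d$, under the CLWE assumption. We have not located the transition between these regimes, and we do not know whether the exponent $3/4$ can be lowered to $1/2$. Whether a polynomial-time algorithm exists remains open even for $k=2$.

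## Appendix A. Proof of Lemma 3

Realizability says that at least $n-k$ labels score strictly below $y_i$ at each $x_i$. This forces $x_i\ne0$, and it is preserved by small perturbations of the weights. We may therefore assume that the vectors $w_p-w_q$, $p\ne q$, are distinct and orthogonal to no $x_i$.

Say that $w_p-w_q$ *belongs to* $p$. Let $\mathscr I$ consist of the sets of at most $k$ vectors $w_p-w_q$, with $p\neq q$ in $J$, no two of which belong to the same label. Properties 1 and 2 of Definition 2 are immediate. If $|I|<k$, two labels $p,q\in J$ have no vector in $I$, and $a=w_p-w_q$ satisfies property 3.

A complete certificate leaves exactly one label $j\in J$ without a vector. Where the certificate holds, every other label of $J$ outscores some label of $J$. Hence $j$ is the unique lowest-scoring label of $J$. Then $k$ labels outscore $j$, so $j$ is not the observed label. ∎

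## Appendix B. Proof of Lemma 4

Form the multiset with $\lfloor2N\nu(i)\rfloor$ copies of $x_i$. Its size is between $N$ and $2N$, so its empirical distribution $\nu'$ satisfies $\nu'\le2\nu$. Apply the Forster decomposition to it. Let $\Pi$ be the projection onto $U^\perp$, and extend $F$ to a $d\times d$ matrix. This defines $\phi$. If the decomposition returns no output, take $\phi=0$.

Suppose that the decomposition succeeds. Since $U$ contains a sample point, $\langle a,\cdot\rangle$ is nonzero on $U$. There is therefore a unit vector $u\in\mathbb R^q$ such that, on $U$, $\langle u,Fx\rangle$ is a positive multiple of $\langle a,x\rangle$. The feature $X=\langle u,\phi\rangle$ has the sign of $\langle a,x\rangle$ wherever it is nonzero. Using $\beta(v)<2\|v\|$, we get

$$
\mathbb E_\nu X^2\ge\frac12\cdot\frac qd\cdot\frac1{2q}\cdot\frac14=\frac1{16d}.
$$

Since $X^2\le1$, it follows that $\nu(X^2\ge 1/(32d))\ge1/(32d)$. One of the two signs $s$ carries half of this mass, and the feature $sX$ has the required properties. ∎

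## Appendix C. Proof of Lemma 5

Put $v=u/\sqrt\Lambda$, and define

$$
K=e^{\langle g,v\rangle-\|v\|^2/2},\qquad Z_g=\mathbb E_\nu e^G,\qquad Z=\mathbb E_\nu e^H\ge e^{-\Lambda}.
$$

At each sample point, the Gaussian moment generating function gives

$$
\mathbb E_g[Ke^G]=e^H,\qquad
\mathbb E_g[K^2e^{2G}]=e^{\|v\|^2+\Lambda\|\psi\|^2+4H}\le e^{6\Lambda},\qquad
\mathbb E_g[e^{2G}]\le e^\Lambda .
$$

Thus $Y=KZ_g/Z$ is a probability density with respect to the law of $g$. For every function $f$,

$$
\mathbb E_g\big[Y\,\mathbb E_{\nu[G]}f\big]=\mathbb E_{\nu[H]}f .
$$

Let $E$ be the event that the $r+1$ inequalities for the $f_j$ hold. Markov's inequality under the density $Y$ and a union bound give $\mathbb E_g[Y1_E]\ge1/2$. Jensen's inequality gives $\mathbb E_gY^2\le e^{8\Lambda}$. By the Cauchy–Schwarz inequality,

$$
\mathbb P(E)\ge\tfrac14e^{-8\Lambda}\ge e^{-10\Lambda}.
$$

By Markov's inequality, $\sum_i\nu(i)^2e^{2G(x_i)}\le e^{13\Lambda}\|\nu\|_2^2$ except with probability $e^{-12\Lambda}$. By Jensen's inequality, $\log Z_g\ge\sqrt\Lambda\langle g,\mathbb E_\nu\psi\rangle-\Lambda/2$. The right-hand side is at least $-11\Lambda/2$ except with probability $e^{-25\Lambda/2}$.

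Outside these two exceptional events, $\|\nu[G]\|_2^2\le e^{24\Lambda}\|\nu\|_2^2$. All the conclusions therefore hold with probability at least $e^{-10\Lambda}-2e^{-12\Lambda}\ge e^{-11\Lambda}$. ∎

## Appendix D. Proof of Theorem 6

We describe a sequence of moves that depends on the certificate system and is used only in the analysis. We show that it ends in a distribution under which a complete certificate almost always holds. We then bound the probability that the procedure follows it.

### D.1 Parameters

Set

$$
\rho=d^{\theta_r-1/2},\qquad
m_j=\rho^{\,2^{j-1-r}-1}\quad(1\le j\le r+1),\qquad
\delta_j=\frac{\delta}{(2k)^j},\qquad P=(k+1)^r.
$$

Since $\rho^{\,2-2^{-r}}=\sqrt d$, the numbers $m_j$ increase and satisfy

$$
m_1=\rho/\sqrt d,\qquad m_{j+1}=\rho\,m_j^2,\qquad m_{r+1}=1 .
$$

Let $b=c_r\log(kd/\delta)$, and set

$$
\lambda=24b\sqrt d,\qquad A=4Pk\lambda\rho,\qquad T=\lceil27Pk\rho\rceil .
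$$

Choose the constant $c_r$ large enough that

$$
b\ge\log\big(128(r+1)\,dA/\delta_r\big). \tag{3}
$$

This is possible because the right-hand side is $O(\log(kd/\delta))+\log b$. Note that $\lambda m_1=24b\rho\ge b$.

### D.2 States and moves

A *state* consists of the current distribution $\nu$ and at most $k$ *items*. An item has a vector $a$, a *level* in $\{0,\dots,r\}$, and a feature $X$ built from one of the normalizations computed so far. On the sample, $X>0$ implies $\langle a,x\rangle>0$. An item of level $j\ge1$ also has a *center* $c\in[m_j,1]$. The vectors of the items are distinct and form a member of $\mathscr I$. Initially there are no items.

For $0\le j\le r$, define

$$
V=\lambda\sum_{\text{level }0}X,\qquad
f_j=\exp\Big(-V+A\sum_{1\le\text{level}\le j}(X-c)^2\Big),\qquad
\Phi_j=\log\mathbb E_\nu f_j ,
$$

where the sums run over items. Initially every $\Phi_j$ is zero.

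A move changes the items and specifies a function $H$. We take the first applicable move in the following list, and stop if none applies.

**Promote.** This move applies if some level-0 item and some $j\in[r]$ satisfy $\nu(X\ge m_j)\ge\delta_j$. Take the largest such $j$ and a corresponding item $X$.

By the maximality of $j$, all level-0 features are at most $m_{j+1}$, except on a set of mass at most $k\delta_{j+1}=\delta_j/2$. For $j=r$, this holds because $m_{r+1}=1$. Cover $[m_j,1]$ by at most $2\sqrt A$ intervals $[c,c+A^{-1/2}]$ with $c\in[m_j,1]$. For one of them,

$$
\nu\big(A(X-c)^2\le1\ \text{ and }\ V\le k\lambda m_{j+1}\big)\ge\frac{\delta_r}{4\sqrt A}. \tag{4}
$$

Set $H=-V-A(X-c)^2$, with $V$ taken before the move. Give this item level $j$ and center $c$, and delete all other items of level below $j$.

**Drop.** This move applies if some level-0 item satisfies $\nu(X\le0)>\delta_1$. Delete that item and set $H=-\lambda X$.

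**Add.** This move applies if there are fewer than $k$ items. Take $a$ from property 3 of Definition 2, and take $s$ and $X$ from Lemma 4 for the current $\nu$. Add the level-0 item with vector $sa$ and feature $X$, and set $H=\lambda X$.

With the right indices in step 2 of the procedure, a function $\alpha X_0+\alpha'X_0^2+\sum_{i=1}^k\gamma_iX_i$ of features equals $\langle u,\psi\rangle$ for a vector $u$ with

$$
\|u\|^2=3\Big(\alpha^2+\alpha'^2+k\sum_i\gamma_i^2\Big).
$$

Additive constants do not affect tilts. Hence Drop and Add need $\|u\|\le2\lambda$, and Promote needs $\|u\|^2\le3(5A^2+k^2\lambda^2)\le(5A)^2$. We take $\Lambda=2\lambda$ in the first case and $\Lambda=5A$ in the second.

Let primes denote quantities after the move. We say that a step of the procedure *follows* the move if Lemma 4 succeeds, the right indices and $\Lambda$ are drawn, and the conclusions of Lemma 5 hold for $H$ and $f_0',\dots,f_r'$. In that case,

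$$
\Phi_i'\le\log\mathbb E_\nu[f_i'e^H]-\log\mathbb E_\nu e^H+\log(2r+2)\qquad(0\le i\le r). \tag{5}
$$

In D.3–D.5, we consider a run in which every step follows its move.

### D.3 Effect of a move

For Drop and Add, we have $f_i'e^H=f_i$ for all $i$.

For Drop, $\mathbb E_\nu e^H\ge\nu(X\le0)\ge\delta_1$. By (3) and (5), every $\Phi_i$ increases by at most $b$.

For Add, Lemma 4 gives $\mathbb E_\nu e^H\ge e^{4b}/(64d)$. By (3) and (5), every $\Phi_i$ decreases by at least $3b$.

Consider a promotion to level $j$. For $i<j$, we have $f_i'=1$, so $\Phi_i'=0$. For $i\ge j$, we have $f_i'e^H\le f_i$, because the new quadratic term cancels and the deleted quadratic terms are nonnegative. By (4),

$$
\mathbb E_\nu e^H\ge\frac{\delta_r}{4\sqrt A}\,e^{-k\lambda m_{j+1}-1}.
$$

Therefore (3) and (5) give

$$
\Phi_i'\le\Phi_i+k\lambda m_{j+1}+b\le\Phi_i+2k\lambda m_{i+1}\qquad(i\ge j). \tag{6}
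$$

### D.4 Number of moves

Let $n_j$ be the number of items of level $j$. A promotion strictly increases $(n_r,\dots,n_1)$ in lexicographic order, and the other moves leave this vector unchanged. Each entry is at most $k$, so there are fewer than $P$ promotions. They divide the other moves into at most $P$ *phases*.

A phase starts with no level-0 items, and hence with $\Phi_0=0$. At any time in the phase, the number of Drop moves is at most the number of Add moves. After $t$ moves of the phase, every $\Phi_i$ has therefore decreased by at least $bt$. Together with (6), this shows that at all times

$$
\Phi_i\le2Pk\lambda m_{i+1}. \tag{7}
$$

When Promote does not apply, the event

$$
E_0=\{\text{all level-0 features are less than }m_1\}
$$

has mass at least $1-k\delta_1=1-\delta/2$. On $E_0$, we have $f_0\ge e^{-k\lambda m_1}$, so $\Phi_0\ge-k\lambda m_1-\log2$. Comparing with $\Phi_0\le-bt$ gives $t\le24k\rho+1$.

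A phase thus has at most $26k\rho$ moves, and the run stops within $T$ moves. The values of $\Lambda$ used along the run sum to at most

$$
\Lambda_*:=26Pk\rho\cdot2\lambda+5PA=O\big(k^{2r+1}d^{\theta_r}\log(kd/\delta)\big).
$$

### D.5 The final state

When the run stops, there are $k$ items, and their vectors form a complete certificate $I$. Since Drop does not apply, each level-0 item satisfies $\nu(X\le0)\le\delta_1$.

Consider an item of level $j\ge1$. On $E_0\cap\{X\le0\}$, we have $(X-c)^2\ge m_j^2$, and so

$$
\log f_j\ge-k\lambda m_1+Am_j^2=-k\lambda m_1+4Pk\lambda m_{j+1}.
$$

Markov's inequality and (7) give

$$
\nu\big(E_0\cap\{X\le0\}\big)\le e^{-Pk\lambda m_{j+1}}\le e^{-b}\le\delta_1 .
$$

By a union bound, $I$ fails on a set of $\nu$-mass at most $\delta/2+k\delta_1=\delta$. Lemma 5 also gives $\|\nu\|_2^2\le e^{24\Lambda_*}/N$.

Let $\sigma$ be the sum of the $G_t$ up to the stopping time. Then $\nu$ is proportional to $e^\sigma$, so it is a mixture of the uniform distributions on the nested sets $\{i:\sigma(x_i)\ge\tau\}$.

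Call such a set *small* if it has at most $Ne^{-24\Lambda_*}/16$ elements. All small sets lie inside the largest one, which has $\nu$-mass at most $1/4$ by the Cauchy–Schwarz inequality. Small sets therefore have total mixture weight at most $1/4$. By Markov's inequality, the sets on which $I$ fails at more than a $2\delta$ fraction of the points have total weight at most $1/2$. Some set belongs to neither group, and it gives the required region.

### D.6 Success probability and complexity

Given any history, a step follows its move with probability at least $\tfrac12p_0T^{-(k+1)}e^{-11\Lambda}$. Every run that follows its moves has at most $26Pk\rho$ moves with $\Lambda=2\lambda$, and at most $P$ moves with $\Lambda=5A$. By backward induction on these two counts, the procedure follows all its moves and returns the right partial sum with probability at least

$$
\frac1T\Big(\frac{p_0}{2T^{k+1}}\Big)^{T}e^{-11\Lambda_*}.
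$$

Since $k\le P$ and $\log T=O(b)$, we have $kT\log T=O(\Lambda_*)$. Both the probability bound and the size bound follow on taking $M$ to be a sufficiently large multiple of $\Lambda_*$.

Each step takes time $\mathrm{poly}(N,k,d)$. Give each $G_t$ its own copies of the $k+1$ normalizations that it uses. A region is then specified by $O(Tkd^2)$ real parameters, and membership in it is decided by $O(Tkd^2)$ arithmetic operations and comparisons. Goldberg and Jerrum (1995) proved that a class with $p$ real parameters, decided by $t$ such operations, has VC dimension $O(pt)$. Here this bound is $\mathrm{poly}(M)$. ∎

## Appendix E. Proofs of the Learning Guarantees

### E.1 Proof of Theorem 7

In each round, $|Q|\ge\epsilon N/(4n^{k+1})$, and a successful round deletes at least $e^{-M}|Q|$ labels from the lists of the sample. At most $nN$ deletions are possible. The number of rounds is therefore at most

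$$
R=\big\lceil4n^{k+2}e^M/\epsilon\big\rceil=e^{O(M)}.
$$

By Lemma 3 and Theorem 6, one run of the procedure on $Q$ yields an acceptable region and label with probability at least $e^{-M}$. The algorithm finds them by trying all thresholds and all $j\in J$. Use $\lceil e^M\log(6R)\rceil$ runs per round, and halt with an arbitrary predictor if none is acceptable. All rounds then succeed with probability at least $5/6$.

In each round, at most a $2\delta$ fraction of the deletions remove an observed label. This affects at most $2\delta nN=\epsilon N/4$ examples in total. The final truncation affects at most $\epsilon N/4$ more. The empirical error is thus at most $\epsilon/2$. Labels are deleted only at active inputs, so every prediction has exactly $k$ labels.

Let $v=\mathrm{poly}(M)$ bound the VC dimension of the regions. A predictor is determined by at most $R$ rules, each consisting of a head, a label and a region. By Sauer's lemma, the number of error patterns of such predictors on any $2N$ examples is at most

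$$
\big(1+n^{k+2}(2eN)^v\big)^R .
$$

Neither $R$ nor $v$ depends on $N$. By the Vapnik–Chervonenkis inequality, some $N=e^{O(M)}$ ensures, with probability at least $5/6$, that every such predictor has true error within $\epsilon/2$ of its empirical error.

The error is therefore at most $\epsilon$ with probability at least $2/3$. The total time is $e^{O(M)}$, which is (1). ∎

### E.2 Proof of Corollary 8

Append a constant coordinate, and let $a_1,\dots,a_k$ define the halfspaces. Shift the intercepts slightly so that no sample point lies on a boundary and no membership on the sample changes. After a further small perturbation, the $2k$ vectors $\pm a_i$ are distinct.

The sets containing at most one vector from each pair $\{a_i,-a_i\}$ form a certificate system of order $k$. The label is constant on the sample points where a given complete certificate holds, so the other label can be deleted there.

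Run the algorithm of Section 4.1 with two labels and target cardinality one, calling Theorem 6 with order $k$. The number of rounds is at most $\lceil4e^M/\epsilon\rceil$, and the rest of the proof of Theorem 7 applies unchanged. ∎

## Appendix F. Proof of Theorem 9

Index the $n=16d+4$ labels by the integers $-8d-1,\dots,8d+2$. Given a sample $(x,z)$, let $p$ be the integer nearest to $4z$. Output the input $(x,1)$ with a label $y$ chosen uniformly among those congruent to $p+2$ modulo $4$.

In the null case, $y$ is uniform and independent of $x$. Every predictor of cardinality $k=n-1$ then has error exactly $1/n$.

In the CLWE case, put $t=8\sqrt d\,\langle v,x\rangle$ and consider the linear predictor

$$
h\big((x,1),j\big)=j^2-2jt=(j-t)^2-t^2 .
$$

For large $d$, the event $\{|\langle v,x\rangle|\le\sqrt d,\ |e|<1/8\}$ has probability at least $1-e^{-d}$. On this event, $|t|\le8d$. Since $4z\equiv t+4e\pmod 4$, there is a label $j_0\equiv p\pmod4$ with $|j_0-t|<1$.

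We have $|y-j_0|\ge2$, so $|y-t|>1$, and $y$ strictly outscores $j_0$. Thus $y$ scores strictly above the lowest-ranked label, which is $\mathsf h_{k+1}$. Conditioned on this event, the distribution is top-$k$ realizable. The conditioning changes the law of $2^{d^\alpha}+O(n)$ examples by $o(1)$ in total variation.

Run the supposed learner and evaluate its predictor on $Cn$ fresh examples, for a large constant $C$. Report the CLWE case if the empirical error is less than $1/(2n)$. By a Chernoff bound, this test accepts with probability at least $0.6$ in the CLWE case and at most $0.1$ in the null case. It runs in time $2^{d^{\alpha'}}$ for any $\alpha'\in(\alpha,1)$ and large $d$, which contradicts the assumption. ∎
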